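# The Best Partition for Estimating Derivatives of a Periodic Function from Noisy Data

Claude

*Autonomous unpublished manuscript*

The $j$th derivative of a $2\pi$-periodic function $f$ with $m>j$ derivatives in $L_2$ is to be estimated from $n$ function values subject to uncorrelated noise of variance $\sigma^2$. Spline smoothing on a uniform partition is known to give bounds of the form $b^2|f|_m^2+Q\sigma^2/n$ for the expected squared $L_2$ error. We show that no other fixed choice of $n$ points allows better constants. For every $n\geqslant 2$, $m$, $j$, and every attainable $b$, the least possible $Q$ is determined. It is attained on uniform partitions and, when $b<1$, on no others. This holds among linear estimators, and among all estimators when the noise is Gaussian. Uniform partitions also give the best constant in the periodic sampling inequality which underlies spline smoothing. For nonperiodic functions the optimal pairs $(b,Q)$ remain lower bounds, and are attained asymptotically as $b\to0$, uniformly in $\sigma$.

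## 1. Introduction

Suppose that $f^{(j)}$ is estimated by $\Phi(\mathbf y)$, where $y_r=f(x_r)+\varepsilon_r$, $r=1,\dots,n$, and the errors are uncorrelated, with mean zero and variance $\sigma^2$. Ragozin [11, Theorem 5.8] proved that on a uniform partition the derivatives of the smoothing spline satisfy bounds of the form

$$E\,|f^{(j)}-\Phi(\mathbf y)|_0^2\leqslant b^2|f|_m^2+Q\,\sigma^2/n\qquad\text{for all } f, \tag{1.1}$$

where $|f|_s$ is the $L_2$ norm of $f^{(s)}$. His main tool [11, Theorem 3.2] was what is now called a sampling inequality,

$$|f|_j^2\leqslant C\Big(\frac1n\sum_{r=1}^n|f(x_r)|^2+\lambda|f|_m^2\Big). \tag{1.2}$$

Uniformity of the partition enters [11] as a technical hypothesis, needed for a trace estimate. Someone who is free to place the $n$ points may ask whether it is also the right choice. Can the constants in (1.1) or (1.2) be improved by moving the points, with the estimator redesigned to suit them?

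Much is known about large $n$. For fixed $\sigma$ the leading term of the minimax risk over a Sobolev ball is governed by Pinsker's theorem [10]; see [5, 12] for sampled data. Rates which hold uniformly in $\sigma$ are given in [3]. Results of this kind do not distinguish a uniform partition from a small perturbation of it. Exact results exist for other problems. For a given partition and bounded errors, Melkman and Micchelli [7] showed that smoothing is an optimal method. Magaril-Il'yaev and Osipenko [6] found the best derivative estimates from inaccurate Fourier data. For exact data and even $n$, the optimality of uniform sampling of periodic functions follows from the values of the $n$-widths [9]; see also [2]. Uniform nodes are also best for periodic quadrature, by a theorem of Zhensykbaev [14]. We know of no determination of the best $n$ points for (1.1).

The usual arguments do not settle the matter. Averaging over rotations replaces the partition by Lebesgue measure, and comparison with general linear information replaces function values by Fourier coefficients. Either step discards the aliasing of high frequencies, which contributes to the best constants at every finite $n$.

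In this paper the question is answered for $2\pi$-periodic functions, for all $n\geqslant2$ and $0\leqslant j<m$. The points are chosen in advance and are not random. We compute a number $Q_n(b)$ with the following property. If (1.1) holds on any $n$ points, and either $\Phi$ is linear or the noise is Gaussian, then $Q\geqslant Q_n(b)$. Whenever $Q_n(b)$ is finite it is attained by a linear estimator on the uniform partition, and for $b<1$ it cannot be attained on a nonuniform one. In particular the uniform partition minimizes the linear minimax risk at every sample size and every noise level. It also minimizes $C$ in (1.2) for every $\lambda>0$. The case $m=1$, $j=0$ of the last statement was conjectured by Exner [4] in the language of point interactions.

The proof transfers the extremal functions of the uniform partition, one frequency at a time, to an arbitrary partition. The transfer permits arbitrary changes at all lower frequencies, and this freedom lets us make the samples of the transferred functions orthogonal. Three ingredients are borrowed. The use of $|f|_j-b|f|_m$ to bound the norm of an approximate differentiation operator goes back to Stechkin [13]. Blaschke products are the standard extremal functions in the recovery of analytic functions [8]. Complete monotonicity is the hypothesis under which Cohn and Kumar [1] prove that equally spaced points minimize pair energies; here it is applied to a reciprocal symbol, in the frequency variable.

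Section 2 fixes the notation and constructs the best estimator on the uniform partition. The transfer is carried out in Section 3. It is applied to (1.1) in Section 4, and to (1.2) and spline smoothing in Section 5. Section 6 returns to the nonperiodic setting of [11], where the same constants turn out to be asymptotically sharp.

## 2. Notation, Definitions, and the Best Estimator on a Uniform Partition

Fix integers $0\leqslant j<m$ and $n\geqslant2$. Let $\widetilde W_2^m$ be the Sobolev space of $2\pi$-periodic functions, and put $e_\nu(x)=e^{i\nu x}$. We use the seminorms

$$|f|_s^2=\frac1{2\pi}\int_0^{2\pi}|f^{(s)}|^2=\sum_\nu \nu^{2s}|\hat f(\nu)|^2,$$

with semi-inner products $\langle\ ,\ \rangle_s$. The *spectrum* of $f$ is $\{\nu:\hat f(\nu)\ne0\}$.

A *partition* is a list $\Delta=(x_1,\dots,x_n)$ of points of $[0,2\pi]$, repetitions being allowed. It is *uniform* if the $e^{ix_r}$ are the vertices of a regular $n$-gon. We write $U$ for the uniform partition $x_r=2\pi r/n$. The sample of $f$ is $\mathbf f_\Delta=[f(x_r)]$, and vectors are measured by the normalized norm

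$$\|\mathbf y\|^2=\frac1n\sum_{r=1}^n|y_r|^2 .$$

Thus the sample of any $e_\nu$ on any partition has norm one.

A linear map $B$ from vectors into $L_2$ has *bias at most $b$ on $\Delta$* if

$$|f^{(j)}-B\mathbf f_\Delta|_0\leqslant b\,|f|_m\qquad\text{for all } f \text{ in }\widetilde W_2^m. \tag{2.1}$$

We always take $b>0$. Let $\|B\|_{HS}^2=\sum|B\mathbf w_k|_0^2$, where $(\mathbf w_k)$ is any orthonormal basis. If $E\varepsilon_r=0$ and $E\varepsilon_r\varepsilon_s=\delta_{rs}\sigma^2$, as we assume throughout, then

$$E\,|f^{(j)}-B(\mathbf f_\Delta+\boldsymbol\varepsilon)|_0^2=|f^{(j)}-B\mathbf f_\Delta|_0^2+\|B\|_{HS}^2\,\sigma^2/n. \tag{2.2}$$

So for $\sigma>0$, a linear $B$ satisfies (1.1) exactly when it has bias at most $b$ and $\|B\|_{HS}^2\leqslant Q$.

The functions and data in (1.1) are real, but for linear estimators we may use complex scalars. Indeed, complexifying a real $B$ changes neither its bias nor its norm, and taking the real part of a complex $B$ increases neither.

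Let $K=\{k\in\mathbb Z:-n/2<k\leqslant n/2\}$. For $k$ in $K$, let $H_k$ be the space of functions in $\widetilde W_2^m$ with spectrum in $k+n\mathbb Z$, and let $H_k^0=\{h\in H_k:h(0)=0\}$. The $H_k$ are mutually orthogonal for each $\langle\ ,\ \rangle_s$. A function $F$ in $H_k$ agrees on $U$ with $F(0)e_k$, and the samples on $U$ of the $e_k$, $k\in K$, form an orthonormal basis. The constants we need are

$$g_k(b)=\sup\{(|F|_j-b|F|_m)_+: F\in H_k,\ F(0)=1\},\qquad Q_n(b)=\sum_{k\in K}g_k(b)^2, \tag{2.3}$$

$$b_k=\max\{|h|_j: h\in H_k^0,\ |h|_m=1\},\qquad b^*=\max_{k\in K}b_k. \tag{2.4}$$

The maximum defining $b_k$ exists because $|\ |_m$ is equivalent to the Sobolev norm on $H_k^0$ and $\widetilde W_2^m$ embeds compactly in $\widetilde W_2^j$.

It is convenient to replace $|f|_j-b|f|_m$ by a quadratic form. Given $\theta>0$, put

$$p(\xi)=\theta\xi^{2m}-\xi^{2j},\qquad \mathcal P(f)=\theta|f|_m^2-|f|_j^2=\sum_\nu p(\nu)|\hat f(\nu)|^2,\qquad \tau=\theta^{-1/(2(m-j))}. \tag{2.5}$$

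Then $p\leqslant0$ on $[-\tau,\tau]$ and $p>0$ elsewhere. The real zeros of $p$ are $\pm\tau$ and, if $j>0$, the origin. The identity

$$(1-b^2/\theta)(A^2-\theta M^2)=(A-bM)^2-(bA-\theta M)^2/\theta$$

shows that for $\theta>b^2$

$$-(1-b^2/\theta)\,\mathcal P(f)\leqslant(|f|_j-b|f|_m)_+^2 . \tag{2.6}$$

(If $|f|_j\leqslant b|f|_m$, the left side is not positive.) Equality holds when $|f|_j>b|f|_m>0$ and $\theta=b|f|_j/|f|_m$.

The next proposition reduces the computation of each $g_k$ to a maximization in one variable.

PROPOSITION 2.7. (i) *$g_k(b)$ is finite if and only if $b\geqslant b_k$. If $k\neq0$, $b>b_k$, and $g_k(b)>0$, the supremum in* (2.3) *is attained.*

(ii) $(2/(n+1))^{m-j}\leqslant b^*\leqslant(2/n)^{m-j}$.

(iii) *Let $b\geqslant b^*$. Then $g_0(b)=1$ if $j=0$, and $g_0(b)=0$ if $j>0$. For $k\ne0$ we have $g_k(b)=0$ if $b|k|^{m-j}\geqslant1$, and otherwise*

$$g_k(b)^2=\sup_{b^2<\theta<k^{-2(m-j)}}\frac{1-b^2/\theta}{\Gamma_k(\theta)},\qquad \Gamma_k(\theta)=-\sum_{l\in\mathbb Z}\frac1{p(k+ln)}>0. \tag{2.8}$$

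*Remark.* The series can be summed by partial fractions. For $m=2$, $j=1$, and $\gamma=2\pi/n$,

$$\Gamma_k=\frac{\gamma^2}{2(1-\cos k\gamma)}+\frac{\gamma\sin\tau\gamma}{2\tau(\cos k\gamma-\cos\tau\gamma)} .$$

*Proof.* (i) The competitors in (2.3) are $F=e_k+h$ with $h$ in $H_k^0$. For these, $|F|_j-b|F|_m$ differs from $|h|_j-b|h|_m$ by at most $|e_k|_j+b|e_k|_m$. This gives the criterion for finiteness, and shows that maximizing sequences are bounded when $b>b_k$. Along a weakly convergent subsequence $F(0)$ and $|F|_j$ converge, while $|F|_m$ is lower semicontinuous. So the limit is a maximizer.

(ii) For the lower bound take $h=e_k-e_{k-n}$ with $k=\lfloor n/2\rfloor$. For the upper bound, each nonzero $h$ in $H_k^0$ vanishes on $U$, so Wirtinger's inequality on each subinterval gives $|h|_1\geqslant(n/2)|h|_0$. The ratios $|h|_{s+1}/|h|_s$ are nondecreasing in $s$, by Cauchy–Schwarz. Hence $|h|_m\geqslant (n/2)^{m-j}|h|_j$.

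(iii) If $F=1+h$ with $h$ in $H_0^0$, then $|F|_j\leqslant|1|_j+b|F|_m$, with equality for $h=0$. Thus $g_0=|1|_j$. Now let $k\neq 0$. Since $|F|_j\leqslant|k|^{j-m}|F|_m$ on $H_k$, we have $g_k=0$ when $b|k|^{m-j}\geqslant1$. Otherwise $F=e_k$ shows that $g_k>0$. By (2.6) and its equality case, $g_k^2$ is then the supremum of $-(1-b^2/\theta)\mathcal P(F)$ over $\theta>b^2$ and $F$ in $H_k$ with $F(0)=1$. Only $\theta<k^{-2(m-j)}$ contributes, because for larger $\theta$ the form $\mathcal P$ is nonnegative on $H_k$.

For the remaining $\theta$ we have $p(k)<0$, and $\mathcal P$ is positive definite on $H_k^0$. Testing with $e_k-e_{k+ln}$ gives $p(k+ln)>0$ for $l\ne0$. Whenever these numbers are positive, Cauchy–Schwarz gives, for $F$ in $H_k$,

$$\mathcal P(F)\geqslant p(k)|\hat F(k)|^2+\frac{|F(0)-\hat F(k)|^2}{\delta},\qquad \delta=\sum_{l\neq0}\frac1{p(k+ln)}. \tag{2.9}$$

Equality holds when the coefficients $\hat F(k+ln)$, $l\ne0$, are proportional to $1/p(k+ln)$. Positive definiteness on $H_k^0$ therefore implies $p(k)+1/\delta>0$, that is, $\Gamma_k>0$. For $F(0)=1$ the minimum of the right side of (2.9) is $1/(1/p(k)+\delta)=-1/\Gamma_k$. This proves (2.8). ∎

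These constants are realized by an estimator on $U$.

THEOREM 2.10. *For each $b\geqslant b^*$ there is a linear map $B_*$ with bias at most $b$ on $U$ and $\|B_*\|_{HS}^2\leqslant Q_n(b)$.*

*Proof.* It is enough to find $u_k$ in $L_2$, with spectrum in $k+n\mathbb Z$, such that

$$|u_k|_0\leqslant g_k(b),\qquad |F^{(j)}-F(0)u_k|_0\leqslant b|F|_m\quad\text{for all }F\text{ in }H_k. \tag{2.11}$$

We then let $B_*$ send the sample of $e_k$ to $u_k$, and sum the squares of these inequalities over the orthogonal components of $f$.

Suppose first that $b>b^*$. For $k=0$ take $u_0=e_0^{(j)}$. If $k\ne0$ and $g_k=0$, take $u_k=0$. Otherwise let $F_*$ be a maximizer in (2.3), and put

$$\kappa=b|F_*|_m/|F_*|_j<1,\qquad u_k=(1-\kappa)F_*^{(j)} .$$

Then $|u_k|_0=g_k$. The first variation at $F_*$ gives $\kappa\langle F_*,h\rangle_j=b^2\langle F_*,h\rangle_m$ for all $h$ in $H_k^0$. Writing $F=aF_*+h$ with $a=F(0)$, we obtain

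$$|F^{(j)}-au_k|_0^2=|a\kappa F_*+h|_j^2=b^2|aF_*|_m^2+2b^2\operatorname{Re}\langle aF_*,h\rangle_m+|h|_j^2\leqslant b^2|F|_m^2 .$$

For $b=b^*$, take weak limits of the $u_k$ along a sequence $b'\downarrow b^*$. These exist along a subsequence because $g_k(b')\leqslant g_k(b^*)<\infty$, and they satisfy (2.11). ∎

## 3. A Comparison Between Arbitrary and Uniform Partitions

In this section $\theta>0$ and $\Delta$ are arbitrary, and $p$, $\mathcal P$, $\tau$ are as in (2.5). The partition enters only through the polynomial

$$\omega(z)=\prod_{r=1}^n(1-e^{-ix_r}z).$$

It is uniform exactly when $\omega$ has the form $1+cz^n$.

The property of $p$ which we need is that $1/p$ is completely monotone to the right of $\tau$. With $N_s=2j+2(m-j)s$, we have for $\xi>\tau$

$$\frac1{p(\xi)}=\sum_{s\geqslant1}\theta^{-s}\xi^{-N_s}=\int_0^\infty e^{-t\xi}\phi(t)\,dt,\qquad \phi(t)=\sum_{s\geqslant1}\frac{\theta^{-s}\,t^{N_s-1}}{(N_s-1)!}>0. \tag{3.1}$$

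On $U$ the frequency $k$ can be imitated by the frequencies $k+n,k+2n,\dots$. The following lemma says that on any partition it can be imitated by frequencies greater than $k$ at no greater cost, provided that frequencies up to $\tau$ are not charged for.

LEMMA 3.2. *Let $k$ be an integer with $|k|<\tau<n-|k|$, and let $\delta^+=\sum_{l\geqslant1}1/p(k+ln)$. There is a function $G^+$ in $\widetilde W_2^m$, with spectrum in $\{\nu>k\}$, such that $G^+=\delta^+e_k$ on $\Delta$ and*

$$\sum_{\nu>\tau}p(\nu)|\hat G^+(\nu)|^2\leqslant\delta^+ . \tag{3.3}$$

*If $\Delta$ is not uniform, the inequality is strict.*

*Proof.* For $t>0$ expand

$$1-\frac{\omega(z)}{\omega(e^{-t}z)}=\sum_{l\geqslant1}\beta_l(t)z^l,\qquad |z|<e^t .$$

Each $\beta_l$ is a polynomial in $e^{-t}$, and so is bounded for $t>0$. On the circle $|z|=e^{t/2}$ we have $|1-e^{-ix_r}z|=e^{t/2}|1-e^{-ix_r}e^{-t}z|$. Hence the quotient has constant modulus $e^{nt/2}$ there; it is a rescaled Blaschke product. Evaluation at the zeros of $\omega$, and Parseval's identity on this circle, give

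$$\sum_{l\geqslant1}\beta_l(t)e^{ilx_r}=1,\qquad \sum_{l\geqslant1}e^{lt}|\beta_l(t)|^2=e^{nt}-1. \tag{3.4}$$

Note that the second sum does not depend on $\Delta$.

We average over $t$ with the positive measure

$$d\mu(t)=\frac{e^{-kt}\phi(t)}{e^{nt}-1}\,dt .$$

By (3.1) its total mass is $\delta^+$, and $\int e^{-lt}(e^{nt}-1)\,d\mu=1/p(k+l)$ whenever $k+l>\tau$. For these $l$, Cauchy–Schwarz gives

$$p(k+l)\Big(\int|\beta_l|\,d\mu\Big)^2\leqslant\int\frac{e^{lt}|\beta_l(t)|^2}{e^{nt}-1}\,d\mu(t). \tag{3.5}$$

By (3.4) the right sides, summed over *all* $l\geqslant1$, add up to $\delta^+$. Define

$$G^+=\sum_{l\geqslant1}\Big(\int\beta_l\,d\mu\Big)e_{k+l}.$$

Summing (3.5) proves (3.3), and so $G^+$ is in $\widetilde W_2^m$. Since $\sum_{\nu>\tau}1/p(\nu)$ is finite, (3.5) also shows that $\sum_l\int|\beta_l|\,d\mu$ is finite. We may therefore integrate the first identity in (3.4) term by term, which gives $G^+(x_r)=\delta^+e^{ikx_r}$.

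If $\Delta$ is not uniform, then $\omega(z)=1+cz^l+\cdots$ with $c\neq0$ and $1\leqslant l<n$. For this $l$ we have $\beta_l(t)=-c(1-e^{-lt})$. If $k+l\leqslant\tau$, a positive term of the sum $\delta^+$ was not used. If $k+l>\tau$, then (3.5) is strict, because the bounded nonzero function $|\beta_l|$ is not a multiple of the unbounded function $e^{-lt}(e^{nt}-1)$. In both cases (3.3) is strict. ∎

We can now transfer any function in $H_k$ to $\Delta$. It is essential that only one coefficient of the polynomial $q$ below is prescribed.

THEOREM 3.6. *Let $k$ be in $K$, with $p(k)<0$. Let $F$ be in $H_k$, and let $q$ be any trigonometric polynomial of degree at most $|k|$ with $\hat q(k)=F(0)$. Then there is an $f$ in $\widetilde W_2^m$ such that*

$$\mathbf f_\Delta=\mathbf q_\Delta,\qquad \mathcal P(f)\leqslant\mathcal P(F).$$

*If $F\ne0$ and $\Delta$ is not uniform, $f$ can be chosen so that the inequality is strict.*

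*Proof.* The hypothesis implies $|k|<\tau$. Suppose first that $\tau\geqslant n-|k|$. Let $h(x)=e^{ikx}\,\overline{\omega(e^{ix})}$ if $k\geqslant0$, and $h(x)=e^{ikx}\omega(e^{ix})$ if $k<0$. Then $h$ vanishes on $\Delta$, its spectrum lies in $[-\tau,\tau]$, and $\hat h(k)=1$. So $\mathcal P(h)\leqslant p(k)<0$, and $f=q+Rh$ works, with strict inequality, for large $R$.

Now suppose that $\tau<n-|k|$. Then $p(k+ln)>0$ for $l\ne0$, so (2.9) applies. Let $G^+$ be as in Lemma 3.2, and let $G^-$ be the complex conjugate of the function which that lemma provides for $-k$. The spectrum of $G^-$ lies in $\{\nu<k\}$. Since $p$ is even, $G=G^++G^-$ satisfies

$$\hat G(k)=0,\qquad G=\delta e_k\ \text{ on }\Delta,\qquad \sum_{|\nu|>\tau}p(\nu)|\hat G(\nu)|^2\leqslant\delta ,$$

with $\delta$ as in (2.9). Put $c=F(0)-\hat F(k)$ and

$$f=q-c\,e_k+(c/\delta)\,G .$$

Then $f=q$ on $\Delta$ and $\hat f(k)=\hat F(k)$. The other frequencies in $[-\tau,\tau]$ make nonpositive contributions to $\mathcal P(f)$, and outside that interval only $G$ contributes. Hence

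$$\mathcal P(f)\leqslant p(k)|\hat F(k)|^2+|c|^2/\delta\leqslant\mathcal P(F). \tag{3.7}$$

Finally let $F\ne0$ and let $\Delta$ be nonuniform. If $c\ne0$, the first inequality in (3.7) is strict by Lemma 3.2. If $c=0$ and $F$ is not a multiple of $e_k$, the second is strict. If $F=ae_k$, replace $F$ by $F-\eta a(e_k-e_{k+n})$ before making the construction. This leaves $F(0)$ unchanged, and since $p(k)<0$ it decreases $\mathcal P(F)$ when $\eta$ is negative and close to zero. ∎

## 4. Sharp Error Bounds for Data with Random Noise

The estimator $B_*$ amplifies the $k$th vector of the Fourier basis by at most $g_k(b)$. We show that any linear estimator with the same bias, on any partition, amplifies the vectors of a suitable orthonormal basis by at least these amounts.

THEOREM 4.1. *For each $n$-point partition $\Delta$ there is an orthonormal basis $(\mathbf w_k)_{k\in K}$ of $\mathbb C^n$ with the following property. If $B$ has bias at most $b$ on $\Delta$, then $b\geqslant b^*$ and*

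$$|B\mathbf w_k|_0\geqslant g_k(b),\qquad k\in K.$$

*If $b<1$ and $\Delta$ is not uniform, the inequality for $k=1$ is strict.*

*Proof.* List $K$ in the order $0,1,-1,2,-2,\dots$. Subtract from each $e_k$ a combination of its predecessors, so that the sample $\mathbf v_k$ of the resulting polynomial $q_k$ is orthogonal to the samples of those predecessors. Then $q_k$ has degree $|k|$ and $\hat q_k(k)=1$. The $\mathbf v_k$ are mutually orthogonal, and $\|\mathbf v_k\|\leqslant1$ because $\mathbf v_k$ is an orthogonal projection of a unit vector. Choose an orthonormal basis with $\mathbf v_k=\|\mathbf v_k\|\mathbf w_k$ for all $k$. It suffices to prove

$$|B\mathbf v_k|_0\geqslant g_k(b), \tag{4.2}$$

strictly in the case stated. The inequality $b\geqslant b^*$ will then follow from Proposition 2.7(i).

We first dispose of the case $k=0<j$. The function $\omega(e^{ix})$ is nonconstant, vanishes on $\Delta$, and has spectrum in $[0,n]$. So (2.1) forces $b\geqslant n^{j-m}$. But $|F|_j\leqslant n^{j-m}|F|_m$ on $H_0$, and therefore $g_0(b)=0$.

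In all other cases, let $F$ in $H_k$ satisfy $F(0)=1$ and $|F|_j>b|F|_m$. We must show that $|B\mathbf v_k|_0\geqslant|F|_j-b|F|_m$. If $|F|_m=0$, then $k=j=0$ and $F=q_0=1$, and this follows from (2.1). Otherwise put $\theta=b|F|_j/|F|_m>b^2$. Then $\mathcal P(F)<0$, so $p(\nu)<0$ for some $\nu\equiv k \pmod n$. Since $|k|\leqslant|\nu|<\tau$, and $k=0<j$ has been excluded, we get $p(k)<0$.

Theorem 3.6 with $q=q_k$ now gives an $f$ with $\mathbf f_\Delta=\mathbf v_k$ and $\mathcal P(f)\leqslant\mathcal P(F)$. By (2.1), (2.6), and the equality case of (2.6),

$$\begin{aligned}|B\mathbf v_k|_0^2&\geqslant(|f|_j-b|f|_m)_+^2\geqslant-(1-b^2/\theta)\,\mathcal P(f)\\&\geqslant-(1-b^2/\theta)\,\mathcal P(F)=(|F|_j-b|F|_m)^2 .\end{aligned} \tag{4.3}$$

This proves (4.2).

Now let $b<1$ and let $\Delta$ be nonuniform. Suppose that $b=b_1$, and take $\theta=b^2$. Then $p(1)<0$, and a maximizer $h$ in (2.4) has $\mathcal P(h)=0$. Theorem 3.6 with $F=h$ and $q=0$ gives an $f$ which vanishes on $\Delta$ and has $|f|_j>b|f|_m$. This contradicts (2.1). Hence $b>b_1$. Also $g_1(b)\geqslant1-b>0$, so $g_1(b)$ is attained by some $F$. For this $F$, Theorem 3.6 makes the third inequality in (4.3) strict. ∎

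For Gaussian noise, nothing is gained in (1.1) by using nonlinear estimators. This follows from a standard combination of Gaussian priors and a minimax argument.

LEMMA 4.4. *Let the $\varepsilon_r$ be independent $N(0,\sigma^2)$ variables, $\sigma>0$. If a measurable map $\Phi\colon\mathbb R^n\to L_2$ satisfies* (1.1) *on $\Delta$ for all real $f$ in $\widetilde W_2^m$, then so does some linear map, with the same $b$ and $Q$.*

*Proof.* For a finite family $\mathcal F=(f_s)$ of real functions in $\widetilde W_2^m$, and a real linear map $B$, put

$$J_{\mathcal F}(B)=\sum_s\big(|f_s^{(j)}-B(\mathbf f_s)_\Delta|_0^2-b^2|f_s|_m^2\big)+(\|B\|_{HS}^2-Q)\,\sigma^2/n .$$

Let $f=\sum\xi_sf_s$, where the $\xi_s$ are standard normal variables, independent of each other and of the noise. The conditional mean of $f^{(j)}$ given $\mathbf y$ is a linear function $B\mathbf y$, and its mean square error is at most that of $\Phi$. Averaging (1.1) over the $\xi_s$ shows that $J_{\mathcal F}(B)\leqslant0$ for this $B$.

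Each $J_{\mathcal F}$ is convex, continuous, and coercive for the Hilbert–Schmidt norm. So the sets $\{J_{\mathcal F}\leqslant0\}$ are nonempty and weakly compact. Moreover, a convex combination of functions $J_{\mathcal F}$ is again of this form, as one sees by rescaling and concatenating the families.

If finitely many of these sets had empty intersection, the maximum of the corresponding $J_{\mathcal F}$ would have a positive minimum. By finite-dimensional separation, some convex combination of them would then be positive everywhere, which we have seen to be impossible. Hence one $B$ satisfies $J_{\mathcal F}(B)\leqslant0$ for every $\mathcal F$. The family $(0)$ gives $\|B\|_{HS}^2\leqslant Q$, and the families $(Rf)$ with $R\to\infty$ give (2.1). ∎

We have reached the main result.

THEOREM 4.5. *Let $n\geqslant2$, $0\leqslant j<m$, and $\sigma>0$, and consider* (1.1) *for real $f$ in $\widetilde W_2^m$.*

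(i) *If $b\geqslant b^*$, a linear estimator on the uniform partition satisfies* (1.1) *with $Q=Q_n(b)$.*

(ii) *Suppose that* (1.1) *holds on an $n$-point partition $\Delta$, and that either $\Phi$ is linear or the errors are independent and Gaussian. Then $b\geqslant b^*$ and $Q\geqslant Q_n(b)$.*

(iii) *If, in* (ii), *$b<1$ and $\Delta$ is not uniform, then $Q>Q_n(b)$.*

*Remark.* The restriction $b<1$ in (iii) excludes only a degenerate range. For $b\geqslant1$ the estimator $B_*$ is the sample mean when $j=0$, and is zero when $j>0$.

*Proof.* Part (i) follows from Theorem 2.10 and (2.2). In (ii) and (iii), Lemma 4.4 allows us to assume that $\Phi=B$ is linear. Then $B$ has bias at most $b$ and $Q\geqslant\sum_k|B\mathbf w_k|_0^2$, so Theorem 4.1 applies. ∎

COROLLARY 4.6. *For $\sigma>0$ let*

$$R(\Delta,\sigma)=\inf_{B\ \mathrm{linear}}\ \sup\{E\,|f^{(j)}-B\mathbf y|_0^2: f\in\widetilde W_2^m,\ |f|_m\leqslant1\}.$$

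*Then for every $n$-point partition*

$$R(\Delta,\sigma)\geqslant R(U,\sigma)=\min_{b\geqslant b^*}\big(b^2+Q_n(b)\,\sigma^2/n\big).$$

*If $R(U,\sigma)<1$, equality holds only for uniform $\Delta$.*

*Proof.* By (2.2) the supremum equals $b^2+\|B\|_{HS}^2\,\sigma^2/n$, where $b$ is the least constant in (2.1). This is a convex, lower semicontinuous, coercive function of $B$, so its infimum is attained. Apply Theorem 4.5 to a minimizer, noting that $b<1$ if the risk is less than one. ∎

*Remark.* Unequal allocation of precision among the $n$ points does not help either. Suppose that $\varepsilon_r$ has variance $\sigma^2/(nw_r)$, where $w_r>0$ and $\sum w_r=1$. Then (2.2) holds for the norm $\|\mathbf y\|^2=\sum w_r|y_r|^2$. The proof of Theorem 4.1 needs only an inner product in which the samples of the $e_k$ are unit vectors, so the lower bounds are unchanged.

## 5. Sampling Inequalities and Spline Smoothing

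For $\lambda>0$ let $C(\Delta,\lambda)$ be the least constant for which (1.2) holds on $\widetilde W_2^m$. The comparison theorem identifies the best partition for this inequality as well.

THEOREM 5.1. *For every $n$-point partition $\Delta$ and every $\lambda>0$,*

$$C(\Delta,\lambda)\geqslant C(U,\lambda).$$

*The inequality is strict for nonuniform $\Delta$, except possibly when $j>0$, $n$ is even, and $\Delta$ is the union of two uniform $(n/2)$-point partitions.*

*Proof.* By translation invariance we may assume that $\Delta$ is not uniform. Put $C=C(U,\lambda)$ and $\theta=\lambda C$. The form $\mathcal P(f)+C\|\mathbf f_U\|^2$ is nonnegative, and by compactness it vanishes at some $f\neq0$. It splits over the spaces $H_k$. So for some $k$ there is a nonzero $F$ in $H_k$ with

$$\mathcal P(F)+C|F(0)|^2=0. \tag{5.2}$$

If $p(k)<0$, apply Theorem 3.6 with $q=F(0)e_k$. The resulting $f$ has $\mathcal P(f)+C\|\mathbf f_\Delta\|^2<0$, which means that $C(\Delta,\lambda)>C$.

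Suppose instead that $p(k)\geqslant0$. Nonnegativity of the form on functions vanishing on $U$ gives $\theta\geqslant (b^*)^2$. Hence $\tau\leqslant(n+1)/2<n$, by Proposition 2.7(ii). It follows that $p\geqslant0$ on all of $k+n\mathbb Z$. By (5.2), $F(0)=0$ and the spectrum of $F$ consists of zeros of $p$. That spectrum has at least two elements, and they are congruent modulo $n$. So $n$ is even and $\tau=n/2$.

Now $f(x)=e^{-inx/2}\omega(e^{ix})$ is nonconstant, vanishes on $\Delta$, and has spectrum in $[-\tau,\tau]$. Thus $\mathcal P(f)\leqslant0$, and $C(\Delta,\lambda)\geqslant C$. Equality requires the spectrum of $f$ to consist of zeros of $p$. Since $\Delta$ is not uniform, this means that $j>0$ and that $\omega$ is a quadratic polynomial in $z^{n/2}$. That is the exceptional case in the statement. ∎

*Remark.* Take $m=1$, $j=0$, and $\lambda=2\pi/(n\alpha)$. Then $1/(\lambda C(\Delta,\lambda))$ is the lowest eigenvalue of $-d^2/dx^2+\alpha\sum_r\delta(x-x_r)$ on the circle. So for every $\alpha>0$ this eigenvalue is maximized by equally spaced points, and by no others. This is Conjecture 5.1 of Exner [4], who treated weak and strong coupling.

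Let $S_\lambda\mathbf y$ be the periodic smoothing spline on $U$, that is, the minimizer of $\|\mathbf y-\mathbf s_U\|^2+\lambda|s|_m^2$ over $s$ in $\widetilde W_2^m$. When no assumption is made about the errors, it is the best of all estimators on all partitions, in the following sense.

COROLLARY 5.3. *The bound*

$$|f^{(j)}-\Phi(\mathbf y)|_0^2\leqslant C\big(\|\mathbf y-\mathbf f_\Delta\|^2+\lambda|f|_m^2\big)\qquad\text{for all }\mathbf y\text{ and all }f\text{ in }\widetilde W_2^m \tag{5.4}$$

*holds with $\Delta=U$, $\Phi(\mathbf y)=(S_\lambda\mathbf y)^{(j)}$, and $C=C(U,\lambda)$. It does not hold with a smaller $C$ for any $n$-point partition and any map $\Phi$.*

*Proof.* The argument for a fixed partition is the usual one; cf. [7]. Since $S_\lambda\mathbf y$ is defined by an orthogonal projection, $h=f-S_\lambda\mathbf y$ satisfies

$$\|\mathbf h_U\|^2+\lambda|h|_m^2\leqslant\|\mathbf y-\mathbf f_U\|^2+\lambda|f|_m^2 .$$

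Applying (1.2) to $h$ gives (5.4). Conversely, put $\mathbf y=0$ in (5.4) and average the inequalities for $f$ and $-f$. This yields (1.2), so that $C\geqslant C(\Delta,\lambda)\geqslant C(U,\lambda)$. ∎

## 6. Error Bounds on an Interval

Finally we drop periodicity and let $f$ range over $W_2^m[0,2\pi]$, with $|f|_s$ defined by the same integral. This space contains $\widetilde W_2^m$, so the lower bound in Theorem 4.5(ii) holds unchanged for every partition.

Equal spacing, however, is no longer always optimal. For $m=2$, $j=1$, and large $b$, the best linear estimator is the least squares slope. For $n\geqslant3$ its variance is reduced by moving all the points to the ends of the interval. We show that such effects disappear as $b\to0$, so that the periodic constants are asymptotically sharp on the interval, whatever the noise level.

We use the following estimates from [11]. They are (4.7), (5.4), and Theorem 5.8 there, rescaled from the unit interval. Let $I$ have length $L$, and let $s$ be the natural smoothing spline of order $2m$ with parameter $\rho^{2m}$, based on $N\geqslant m$ equally spaced noisy samples on $I$. If $L/N\leqslant\rho\leqslant L$, then for $0\leqslant l\leqslant m$

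$$E\int_I|(f-s)^{(l)}|^2\leqslant c_l\,\rho^{2(m-l)}\int_I|f^{(m)}|^2+\frac{c\,\sigma^2L^2}{N\rho^{2l+1}}, \tag{6.1}$$

where the constants depend only on $m$, and $c_m=1$.

THEOREM 6.2. *Given $\eta>0$ there is a $b_\eta>0$, depending only on $\eta$, $m$, and $j$, with the following property. Whenever $n$ and $b$ satisfy $b^*\leqslant b\leqslant b_\eta$, there are a partition of $[0,2\pi]$ with at most $(1+\eta)n$ points and a linear estimator $\Phi$ such that*

$$E\,|f^{(j)}-\Phi(\mathbf y)|_0^2\leqslant(1+\eta)\big(b^2|f|_m^2+Q_n(b)\,\sigma^2/n\big)$$

*for all $f$ in $W_2^m[0,2\pi]$ and all $\sigma\geqslant0$.*

*Proof.* Write $\mathcal R=b^2|f|_m^2+Q_n(b)\sigma^2/n$ and $T=b^{-1/(m-j)}$. Fix $\alpha$ in $(0,1)$. Constants denoted by $c$ depend only on $m$ and $j$, and those denoted by $c_\alpha$ may also depend on $\alpha$. We assume throughout that $T$ is large in terms of $\alpha$, $m$, and $j$.

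By Proposition 2.7(ii), $T\leqslant n$. Taking $F=e_k$ in (2.3) gives $g_k(b)\geqslant k^j/2$ for $1\leqslant k\leqslant T/2$. Hence

$$\sigma^2T^{2j+1}/n\leqslant c\,\mathcal R. \tag{6.3}$$

Put $d=\alpha^{j+2}$ and $N=\lceil\alpha n\rceil$. The partition consists of $U$ and three further groups of $N$ equally spaced points, on $[0,2\pi]$, $[0,d]$, and $[2\pi-d,2\pi]$. Fix a smooth function $\chi$ with $0\leqslant\chi\leqslant1$ which vanishes near $0$ and $2\pi$ and equals one on $[d/2,2\pi-d/2]$.

On each of the two short intervals, let $s$ be the smoothing spline with $\rho=\alpha/T$ based on the corresponding group. Since $d/N\leqslant\alpha/n\leqslant\rho\leqslant d$, we may use (6.1). By (6.3), its right side is at most $c\,\rho^{2(j-l)}\alpha^2\mathcal R$ for $l\leqslant j$. Leibniz's rule then gives

$$E\,|(1-\chi)(f-s)|_j^2\leqslant c\,(1+c_\alpha\rho^2)\,\alpha^2\mathcal R\leqslant c\,\alpha^2\mathcal R. \tag{6.4}$$

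Next let $s_0$ be the smoothing spline based on the group of $N$ points on $[0,2\pi]$, with a value $\rho=\rho_0\leqslant1$ that does not depend on $T$. Then (6.1) applies for large $T$, because $N\geqslant\alpha T$. The function $v=\chi(f-s_0)$ belongs to $\widetilde W_2^m$. By (6.1), Leibniz's rule, and Minkowski's inequality,

$$E\,|v|_m^2\leqslant(1+c_\alpha\rho_0)^2\big(|f|_m^2+c\,\sigma^2/(N\rho_0^{2m+1})\big).$$

Choose $\rho_0$ so that $c_\alpha\rho_0\leqslant\alpha$. For large $T$, (6.3) then gives

$$b^2E\,|v|_m^2\leqslant(1+\alpha)^2\big(b^2|f|_m^2+\alpha\mathcal R\big). \tag{6.5}$$

From the data on $U$ form $z_r=\chi(x_r)(y_r-s_0(x_r))=v(x_r)+\chi(x_r)\varepsilon_r$, and define

$$\Phi(\mathbf y)=B_*\mathbf z+\big(\chi s_0+(1-\chi)s\big)^{(j)},$$

with $B_*$ from Theorem 2.10. The error of this estimator is

$$f^{(j)}-\Phi(\mathbf y)=(v^{(j)}-B_*\mathbf z)+\big((1-\chi)(f-s)\big)^{(j)} .$$

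Now $v$ is an affine function of errors which are uncorrelated with those on $U$, and $|\chi|\leqslant1$. So (6.5) yields

$$E\,|v^{(j)}-B_*\mathbf z|_0^2\leqslant b^2E\,|v|_m^2+Q_n(b)\,\sigma^2/n\leqslant(1+\alpha)^3\mathcal R .$$

Together with (6.4), this bounds the expected squared error by $((1+\alpha)^{3/2}+c\alpha)^2\mathcal R$. The number of points is $n+3N\leqslant(1+6\alpha)n$ for large $T$. It remains to choose $\alpha$ small in terms of $\eta$, and then $b_\eta$ small in terms of $\alpha$. ∎
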